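# Network Learning with Corrupted Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal guarantees for block models and graphons usually require every node to obey the model. Under this hypothesis, Dufour, Naepels and Santoro obtain minimax rates from a semi-relaxed Gromov–Wasserstein barycenter. We remove the hypothesis: the edges at $m$ unknown nodes may be arbitrary, and the connection probabilities among the other nodes are to be estimated. If the corruption is independent of the remaining edges, one estimator keeps the uncorrupted rates for every $m$. If it may depend on them, we determine the minimax rate up to constants, for every $m$ and every sparsity level. In dense graphs on $n$ nodes, the additional error is $\sqrt{m\log k}/n+mk/n^2$ for $k\ge3$ blocks and $\sqrt m/n$ for Hölder graphons. In particular, consistency survives a corrupted majority, and for smoothness $\alpha\le1/3$ corruption does not change the rate.

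## 1 Introduction

Much of network analysis starts from an estimate of the matrix of connection probabilities. In dense graphs, the optimal mean squared errors for a $k$-block stochastic block model (SBM) and for an $\alpha$-Hölder graphon are, respectively [9],

$$
\frac{k^2}{n^2}+\frac{\log k}{n}
\qquad\text{and}\qquad
n^{-\frac{2\alpha}{1+\alpha}}+\frac{\log n}{n}. \tag{1}
$$

The main theorem of Dufour, Naepels and Santoro [5, Theorem 3.5] states that these rates are attained by rounding a global minimizer of a semi-relaxed Gromov–Wasserstein (srGW) objective.

That theorem needs the model to describe all $n$ nodes. Observed networks contain hubs, fake accounts and faulty sensors that no small model describes. With $m$ such nodes, about $mn$ entries of the adjacency matrix are unreliable. This suggests an additional error of order $m/n$, and such a term does appear in the existing robust bound [10]. We show that it can be avoided on the uncorrupted pairs, and we find what replaces it.

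**Contributions.** We consider an *oblivious* adversary, who knows the model, and an *omniscient* adversary, who also sees the sampled graph.

1. Against an oblivious adversary, the rates (1) and their sparse versions hold for any number of corrupted nodes. The estimator needs none of $m$, $k$ and $\alpha$ (Theorem 3.6).
2. Against an omniscient adversary, the dense minimax rates are
$$
\frac{k^2}{n^2}+\frac{\log k}{n}+\frac{\sqrt{m\log k}}{n}+\frac{mk}{n^2}
\qquad\text{and}\qquad
n^{-\frac{2\alpha}{1+\alpha}}+\frac{\log n}{n}+\frac{\sqrt m}{n}, \tag{2}
$$
for all $3\le k\le n$, $\alpha>0$ and $0\le m\le n$. We prove matching upper and lower bounds at every sparsity level (Theorems 3.5 and 3.7).
3. No estimator that returns a single block model with at most $n/4$ blocks has these guarantees (Proposition 3.1). A change of estimator from [5] is therefore necessary.

**Related work.** Without corruption, the optimal rates are due to Gao, Lu and Zhou [9] and, for sparse graphs, to Klopp, Tsybakov and Verzelen [12].

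The closest robust result is that of Gaucher, Klopp and Robin [10]. They estimate the probabilities between inliers in polynomial time, under oblivious corruption. For a fully observed dense graph their bound is of order $(k+m)/n$. Acharya et al. [1], whose two adversaries we adopt, treat the Erdős–Rényi parameter, for which the two rates agree up to logarithms. Bianco, Keribin and Naulet [2] extend that approach to block parameters, with a bound that depends on the smallest recovered community. Robust community detection [3, 11, 14] concerns the recovery of labels.

Our proofs use three ideas from elsewhere.

- Comparing two plausible explanations of the data on their overlap is the resilience argument of Steinhardt, Charikar and Valiant [17]. Our additional step is to merge all plausible explanations at the optimal cost.
- Hiding a planted set among the rows and columns of a grid comes from Steinhardt's lower bound for semi-random planted clique [16].
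- The estimator for oblivious corruption uses sleeping experts [7] with a second-order multiplicative update [4, 8]. Its analysis is in the spirit of [20]. Sleeping experts give subgroup guarantees for i.i.d. data in [19], and fast rates in [18].

**Structure of the paper.** Section 2 defines the models. Section 3 gives the estimators and the results, and Section 4 discusses their limits. Appendix A states the known facts we use. All proofs are in Appendix B.

## 2 Setting and background

Let $n\ge3$. For $T\subseteq[n]$, let $\mathcal P(T)$ be the set of unordered pairs of distinct nodes of $T$, and put $\mathcal P=\mathcal P([n])$. Graphs and probability matrices are vectors indexed by $\mathcal P$, with Euclidean norm $\|\cdot\|$. We write $\|u\|_T^2=\sum_{e\in\mathcal P(T)}u_e^2$.

**SBMs and graphons.** Fix a known sparsity level $\rho\in(0,1]$. The dense case is $\rho=1$. For $2\le k\le n$, let

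$$
\Theta_k=\{\theta:\ \theta_{ij}=B_{z(i)z(j)},\ \ z:[n]\to[k],\ \ B\in[0,\rho]^{k\times k}\text{ symmetric}\}.
$$

The blocks need not be balanced or separated.

For $\alpha,L>0$, put $s=\lceil\alpha\rceil-1$ and $\beta=\alpha\wedge1$. A symmetric $W:[0,1]^2\to[0,1]$ is $(\alpha,L)$-Hölder if its partial derivatives of orders $1,\dots,s$ are bounded by $L$, and those of order $s$ are $(\alpha-s)$-Hölder with constant $L$ for the $\ell_1$ distance. Such a $W$ is $\beta$-Hölder with constant $L$. Let

$$
\Theta_{\rm H}=\{\theta:\ \theta_{ij}=\rho W(\xi_i,\xi_j),\ \ \xi\in[0,1]^n,\ \ W\text{ is }(\alpha,L)\text{-Hölder}\}.
$$

As in [9], the latent positions are arbitrary. Upper bounds for random positions follow by conditioning. The symbols $C,\lesssim,\asymp$ involve constants that are absolute for SBMs and depend only on $(\alpha,L)$ for graphons.

**Corrupted nodes.** The clean graph $E$ has independent entries $E_e\sim\mathrm{Bernoulli}(\theta^*_e)$. We observe a graph $A$ that equals $E$ on $\mathcal P(S)$, for an unknown set $S$ with $|S|\ge n-m$.

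- The corruption is *oblivious* if $S$ is fixed and the entries of $A$ outside $\mathcal P(S)$ are independent of those inside. Their joint law is arbitrary and may depend on $\theta^*$.
- It is *omniscient* if $(S,A)$ may be any randomized function of $(\theta^*,E)$.

Estimators may be randomized. The loss is

$$
\operatorname{Err}(\hat\theta)=n^{-2}\|\hat\theta-\theta^*\|_S^2 .
$$

Every uncorrupted pair is counted, so an estimator gains nothing by discarding suspicious nodes. For $m=0$ this is the loss of [5], up to a factor $2$ and a diagonal contribution of at most $1/n$.

We denote the uncorrupted rates by

$$
r_{\rm B}=\rho\Big(\frac{k^2}{n^2}+\frac{\log k}{n}\Big),
\qquad
r_{\rm H}=\rho^{\frac{2+\beta}{1+\beta}}n^{-\frac{2\beta}{1+\beta}}+\frac{\rho\log(2+n\rho)}{n}.
$$

## 3 Main results

### 3.1 From complete to partial assignments

The estimator of [5] assigns each node to a block and returns a block-constant matrix. This form of output is itself an obstacle, whatever objective produces it.

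**Proposition 3.1.** *Let $\rho=1$ and $m\le n/2$. Suppose that $\hat\theta$ is always block-constant with at most $n/4$ blocks. Then, for some $\theta^*\in\Theta_3$ and some oblivious corruption,*

$$
\mathbb E\operatorname{Err}(\hat\theta)\ge\frac1{64n}\Big\lfloor\frac{m}{\lceil8\log n\rceil}\Big\rfloor .
$$

For $m\asymp n$ this is of order $1/\log n$, whereas we will achieve $1/n$. The difficulty is that many sets can play the role of $S$, each with its own block structure. We therefore work with *partial fits* $(T,\theta)$, where $T\subseteq[n]$ and $\theta$ belongs to the model class. A partial fit makes predictions only on $\mathcal P(T)$. Both of our estimators combine many partial fits.

### 3.2 Admissible partial fits can be merged

Fix a confidence parameter $x>0$ and a budget $\bar m\le n$. Put $\Lambda=n\log k+x$. A *test* is a pair $(g,\kappa)$ with $g\in[-\rho,\rho]^{\mathcal P}$ and $\kappa>0$.

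**Definition 3.2 (Admissibility).** Given a family of tests, a partial fit $(T,\theta)$ is *admissible* if $|T|\ge n-\bar m$ and

$$
|\langle A-\theta,g\rangle|\le\tfrac18\|g\|^2+5\rho\kappa \tag{3}
$$

for every test $(g,\kappa)$ in the family with $g$ supported in $\mathcal P(T)$.

The *disagreement* of two partial fits $(T,\theta)$ and $(T',\theta')$ is the vector $D$ that equals $\theta-\theta'$ on $\mathcal P(T\cap T')$ and vanishes elsewhere.

**Lemma 3.3.** *For each model class there is a deterministic countable family of tests, with $\sum e^{-\kappa}\le e^{-x}$, such that for every graph $A$ any two admissible fits satisfy the following.*

***(i) SBM.*** *For every $J\subseteq T\cap T'$,*

$$
\sum_{e:\ e\cap J\ne\emptyset}D_e^2\lesssim\rho\big(k(k\wedge|J|)+\Lambda\big).
$$

***(ii) Graphon.*** *We have $\|D\|^2\lesssim n^2r_{\rm H}+\rho x$. Moreover, for every integer $l\ge1$,*

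$$
\sum_eD_e^2\,\mathbf 1\{|D_e|>6\rho2^{-l}\}\lesssim\rho\big(4^{l/\beta}+nl+x\big).
$$

We use these families from now on. The lemma controls a fit only on the pairs it covers. The next result supplies values for the remaining pairs that are close to all admissible fits at once.

**Proposition 3.4.** *Suppose that an admissible fit exists. Let $O\subseteq[n]$ have at most $m$ elements, and let $F$ be the set of pairs meeting $O$. Define*

$$
\Gamma(O)=\min_{y\in[0,\rho]^F}\ \sup_{(T,\theta)\text{ admissible}}\ \sum_{e\in F\cap\mathcal P(T)}(y_e-\theta_e)^2. \tag{4}
$$

***(i) SBM.*** *We have $\Gamma(O)\lesssim\Gamma_{\rm B}$, where*

$$
\Gamma_{\rm B}=\rho^{3/2}\sqrt{mn\Lambda}+\rho^{3/2}k\sqrt{m\bar m}+\rho k\sqrt{m(k\wedge n\rho)}.
$$

***(ii) Graphon.*** *We have $\Gamma(O)\lesssim n^2r_{\rm H}+\rho^{3/2}\sqrt{mn(n+x)}$.*

### 3.3 Network learning under corruption

The estimator $\hat\theta^{\rm mg}$ is built in three steps. If no fit is admissible, it is set to zero.

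1. **Select** an admissible fit $(T_0,\theta^0)$ with $|T_0|$ maximal.
2. **Solve** (4) for $O=[n]\setminus T_0$, and call a minimizer $y$.
3. **Merge:** return $\theta^0$ on $\mathcal P(T_0)$ and $y$ elsewhere.

**Theorem 3.5 (Omniscient corruption).** *Let $0\le m\le\bar m\le n$. Under any omniscient corruption of at most $m$ nodes, the following bounds hold with probability at least $1-2e^{-x}$.*

***(i) SBM.*** *If $\theta^*\in\Theta_k$, then*

$$
\operatorname{Err}(\hat\theta^{\rm mg})\lesssim r_{\rm B}+\frac{\rho x+\Gamma_{\rm B}}{n^2}.
$$

***(ii) Graphon.*** *If $\theta^*\in\Theta_{\rm H}$, then*

$$
\operatorname{Err}(\hat\theta^{\rm mg})\lesssim r_{\rm H}+\frac{\rho x+\rho^{3/2}\sqrt{mn(n+x)}}{n^2}.
$$

The choice $\bar m=n$ costs nothing in (ii), nor in (i) when $k^2\le n\log k$. In these cases $m$ need not be known.

Under oblivious corruption the terms involving $m$ disappear. The estimator $\hat\theta^{\rm ag}$, defined in Section 3.4, takes only $A$ and $\rho$ as input.

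**Theorem 3.6 (Oblivious corruption).** *Let $\theta^*\in[0,\rho]^{\mathcal P}$, and let any number of nodes be corrupted obliviously. For every $2\le k\le n$ and $x>0$, with probability at least $1-4e^{-x}$,*

$$
\|\hat\theta^{\rm ag}-\theta^*\|_S^2\le2\min_{\theta\in\Theta_k}\|\theta-\theta^*\|_S^2+C\rho\,(k^2+n\log k+x).
$$

*In particular, with this probability, $\operatorname{Err}(\hat\theta^{\rm ag})\lesssim r_{\rm B}+\rho x/n^2$ if $\theta^*\in\Theta_k$, and $\operatorname{Err}(\hat\theta^{\rm ag})\lesssim r_{\rm H}+\rho x/n^2$ if $\theta^*\in\Theta_{\rm H}$.*

Both theorems give optimal rates. Let $R_m^{\rm obl}(\Theta)$ and $R_m^{\rm omn}(\Theta)$ denote $\inf_{\hat\theta}\sup\mathbb E\operatorname{Err}(\hat\theta)$. The supremum is over $\theta^*\in\Theta$ and over corruptions of at most $m$ nodes of the indicated type.

**Theorem 3.7 (Minimax rates).** *Let $0\le m\le n$ and $0<\rho\le1$.*

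***(i) SBM.*** *For $3\le k\le n$, we have $R_m^{\rm obl}(\Theta_k)\asymp\rho^2\wedge r_{\rm B}$ and*

$$
R_m^{\rm omn}(\Theta_k)\asymp\rho^2\wedge\Big(r_{\rm B}+\frac{\rho^{3/2}\sqrt{m\log k}}{n}+\frac{\rho^{3/2}mk}{n^2}+\frac{\rho k\sqrt{m(k\wedge n\rho)}}{n^2}\Big).
$$

***(ii) Graphon.*** *For $\alpha,L>0$, we have $R_m^{\rm obl}(\Theta_{\rm H})\asymp\rho^2\wedge r_{\rm H}$ and*

$$
R_m^{\rm omn}(\Theta_{\rm H})\asymp\rho^2\wedge\Big(r_{\rm H}+\frac{\rho^{3/2}\sqrt m}{n}\Big).
$$

**Corollary 3.8 (Dense regime).** *For $\rho=1$, the omniscient minimax rates are those in (2). The uncorrupted graphon rate is retained if and only if*

$$
m\lesssim n^{2(1-\alpha)/(1+\alpha)}+\log^2n,
$$

*which always holds when $\alpha\le1/3$. If $\alpha\ge1/3$ and $m\ge\varepsilon n$ for a fixed $\varepsilon>0$, the rate as $n\to\infty$ is $n^{-1/2}$. This last statement also holds for i.i.d. uniform latent positions.*

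**Comparison with prior work.** Take $m=0$, $\rho=1$, and $x$ proportional to $n\log k$ or $n\log n$. Each of Theorems 3.5 and 3.6 then gives the rates and the confidence levels of [5, Theorem 3.5]. For a dense three-block model with a fixed positive fraction of corrupted nodes, the guarantees compare as follows.

| Estimator | Oblivious | Omniscient |
|---|---|---|
| Rounded srGW barycenter [5] | worst-case error $\gtrsim1/\log n$ | worst-case error $\gtrsim1/\log n$ |
| Low rank plus column sparse [10] | upper bound of constant order | not covered |
| This paper (optimal) | $1/n$ | $1/\sqrt n$ |

The two adversaries are thus separated by a power of $n$, in contrast with the Erdős–Rényi problem of [1].

### 3.4 Aggregation algorithm

An *expert* is a partial assignment $\omega=(k,T,z)$, with $2\le k\le n$, $T\subseteq[n]$ and $z:T\to[k]$. Its initial weight is $w^0_\omega=2^{-k}(k+1)^{-n}$. These weights sum to at most $1$. The unordered pairs of labels divide $\mathcal P(T)$ into at most $k^2$ nonempty *cells*.

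**Algorithm 1** (output $\hat\theta=\hat\theta^{\rm ag}$).

1. Split $\mathcal P$ into $\mathcal P_1$ and $\mathcal P_2$ by independent fair coins.
2. For each expert $\omega$, each of its cells $c$ and each $e\in c$, put
$$
f_e^\omega=\rho\wedge\frac2{|c|}\sum_{e'\in c\cap\mathcal P_2}A_{e'}.
$$
3. Set $w=w^0$ and visit the pairs $e\in\mathcal P_1$ in lexicographic order. Let $\hat\theta_e$ be the $w$-weighted mean of $f^\omega_e$ over the experts with $e\subseteq T$. For these experts only, update
$$
w_\omega\leftarrow w_\omega\Big(1+\frac{(A_e-\hat\theta_e)(f_e^\omega-\hat\theta_e)}{4\rho}\Big).
$$
4. Repeat steps 2 and 3 with $\mathcal P_1$ and $\mathcal P_2$ exchanged.

## 4 Discussion

Optimal estimation on a set of nodes requires no model for the rest of the network, and no knowledge of the set. The rate deteriorates only when the rest of the network can depend on the edges inside the set, and Theorem 3.7 gives the size of the loss.

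These results are statistical, and neither estimator runs in polynomial time. The theorem of [5] likewise concerns a global minimizer. There is low-degree evidence that even the rates (1) are in general beyond efficient algorithms [15]. Both of our estimators use $\rho$, and $\hat\theta^{\rm mg}$ also uses the model class. In two omniscient settings our upper bounds apply, but we do not claim that they are sharp: two-block models, and uniform latent positions with $m=o(n)$.

## References

1. J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. COLT, 2022.
2. L. Martins Bianco, C. Keribin, Z. Naulet. SubSearch: robust estimation and outlier detection for stochastic block models via subgraph search. arXiv:2506.03657.
3. T. T. Cai, X. Li. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Ann. Statist.* 43, 2015.
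4. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.
5. C. Dufour, U. Naepels, L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223.
6. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
7. Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
8. P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
9. C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.
10. S. Gaucher, O. Klopp, G. Robin. Outliers detection in networks with missing links. arXiv:1911.13122.
11. S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
12. O. Klopp, A. B. Tsybakov, N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45, 2017.
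13. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
14. A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS, 2022.
15. Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52, 2024.
16. J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.
17. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940.
18. H. Sun, E. Chzhen, L. Ganassali, G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198.
19. C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. arXiv:2112.12181.
20. O. Wintenberger. Optimal learning with Bernstein online aggregation. *Mach. Learn.* 106, 2017.

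## Appendix A. Background

**Bernstein's inequality.** Let $X$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with $\operatorname{Var}X\le v$. For $t,\kappa>0$,

$$
\mathbb P(|X|>t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big),
\qquad
\mathbb P\big(|X|>\sqrt{2v\kappa}+\tfrac23b\kappa\big)\le2e^{-\kappa}.
$$

**Coverings.** A symmetric convex body $K$ of dimension $d$ is covered by at most $9^d$ translates of $K/4$ with centers in $K$.

For $0<\beta\le1$ and $0<\delta\le1$, consider any set of functions $[0,1]^2\to[0,1]$ that are $\beta$-Hölder with constant $L$. It contains a sup-norm $\delta$-net of cardinality at most $\exp(C\delta^{-2/\beta})$, with $C$ depending only on $\beta$ and $L$ [13].

**Minimax theorem** [6]. Let $Y\subset\mathbb R^d$ be compact and convex, and let $M$ be convex. If $f(y,\mu)$ is continuous and convex in $y$ and affine in $\mu$, then $\min_Y\sup_Mf=\sup_M\min_Yf$.

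**Uncorrupted SBMs** [12, Proposition 2.4]. For $m=0$, $k\le n$ and $0<\rho\le1$, the minimax risk over $\Theta_k$ is at least an absolute constant times $\rho^2\wedge r_{\rm B}$.

## Appendix B. Proofs

In the graphon case we put

$$
G=\max\{(\rho n^2)^{1/(1+\beta)},\,n\},\qquad N=\max\{1,\,\rho n^2/G\}.
$$

These satisfy

$$
\rho G\lesssim n^2r_{\rm H},\qquad \rho n^2/N\le G,\qquad N^{1/\beta}\le G\le n^2,\qquad N\le1\vee n\rho. \tag{5}
$$

Let $l_*$ be the least integer $l\ge1$ with $4^l\ge N$. Then $4^{l_*}\le4N$, so

$$
\rho n^24^{-l_*}\le G,\qquad 4^{l_*/\beta}\lesssim G,\qquad l_*\lesssim\log(2+n\rho). \tag{6}
$$

### Proof of Proposition 3.1

Let $h=\lceil8\log n\rceil$ and $v=\lfloor m/h\rfloor$. We may assume $v\ge1$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}\le1/n$ of $\{0,1\}^h$. Greedy selection therefore gives $n$ words at mutual distance at least $h/4$.

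Choose disjoint sets $V_1,\dots,V_h$ of $v$ nodes each. The set $U$ of remaining nodes has size at least $n/2$. Give each $i\in U$ its own word, and join $i$ to all of $V_a$ exactly when the $a$-th bit of that word is $1$. The graph $A$ has no other edges.

For each $a$, the graph induced on $S_a=U\cup V_a$ is a three-block model with probabilities in $\{0,1\}$. The deterministic graph $A$ is an oblivious corruption of each of these $h$ models.

Any partition into at most $n/4$ blocks yields at least $n/8$ disjoint pairs $\{i,i'\}\subseteq U$ whose two nodes share a block. For such a pair, $\hat\theta_{ij}=\hat\theta_{i'j}$ for all $j\notin U$, while $A_{ij}\ne A_{i'j}$ for at least $hv/4$ such $j$. Each of these $j$ costs at least $1/2$ in squared error. Hence

$$
\sum_{a=1}^h\|\hat\theta-A\|_{S_a}^2\ge\frac{nhv}{64}.
$$

Take expectations and choose the worst $a$. ∎

### Proof of Lemma 3.3

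Subtracting the inequalities (3) for two admissible fits gives

$$
\langle D,g\rangle\le\tfrac14\|g\|^2+10\rho\kappa \tag{7}
$$

for every test supported in $\mathcal P(T\cap T')$.

**(i)** Fix $J\subseteq I\subseteq[n]$ and $z,z':[n]\to[k]$. There are $(3k^2)^n$ such choices. Take the vectors that are block-constant for $z$ or for $z'$, and set them to zero outside $\{e\in\mathcal P(I):e\cap J\ne\emptyset\}$. Their span $V$ has dimension at most $d=2k(k\wedge|J|)$. Put

$$
\kappa=d\log9+n\log(3k^2)+x,\qquad r^2=21\rho\kappa,\qquad
K=\{g\in V:\|g\|\le r,\ \|g\|_\infty\le\rho\}.
$$

Cover $K$ by at most $9^d$ translates of $K/4$, and include the test $(g,\kappa)$ for each center $g\in K$. Summing over all choices gives $\sum e^{-\kappa}\le e^{-x}$.

Given two admissible fits, take $I=T\cap T'$ and let $z,z'$ be their labelings. Let $u$ be the restriction of $D$ to the pairs meeting $J$. Then $u\in V$ and $\|u\|_\infty\le\rho$.

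Suppose that $\|u\|\ge r$. Then $u_1=ru/\|u\|$ lies in $K$, so some center $g$ has $\|g-u_1\|\le r/4$. It follows that

$$
\langle D,g\rangle=\frac{\|u\|}{r}\langle u_1,g\rangle\ge\tfrac34r^2 .
$$

Since $\|g\|\le r$, inequality (7) gives $r^2\le20\rho\kappa$, a contradiction. Thus $\|u\|^2<21\rho\kappa$, which proves (i).

**(ii)** Let $\delta_l=2^{-l}$. Take a $(\delta_l/2)$-net of the Hölder graphons, and round the latent positions to a grid with $O(\delta_l^{-1/\beta})$ points. This gives a sup-norm $\rho\delta_l$-net $\mathcal N_l\subset[0,\rho]^{\mathcal P}$ of $\Theta_{\rm H}$, with $\log|\mathcal N_l|\lesssim4^{l/\beta}+nl$.

For each $l\ge1$, $I\subseteq[n]$ and $u,u'\in\mathcal N_l$, include the test

$$
g_e=(u_e-u'_e)\,\mathbf 1\{e\subseteq I,\ |u_e-u'_e|>4\rho\delta_l\},
\qquad
\kappa_l=2\log|\mathcal N_l|+(n+l)\log2+x .
$$

Again $\sum e^{-\kappa}\le e^{-x}$.

Given two admissible fits, take $I=T\cap T'$ and net points $u,u'$ approximating $\theta,\theta'$. On the support of $g$ we have $|D_e-g_e|\le2\rho\delta_l\le|g_e|/2$. Hence $\langle D,g\rangle\ge\|g\|^2/2$, and (7) yields $\|g\|^2\le40\rho\kappa_l$.

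Every $e$ with $|D_e|>6\rho\delta_l$ lies in the support of $g$, where $|D_e|\le\frac32|g_e|$. Therefore

$$
\sum_eD_e^2\,\mathbf 1\{|D_e|>6\rho\delta_l\}\le90\rho\kappa_l. \tag{8}
$$

This is the second claim. It implies $\|D\|^2\le18\rho^2n^24^{-l_*}+90\rho\kappa_{l_*}$, and the first claim follows from (5) and (6). ∎

### Proof of Proposition 3.4

We may assume $m\ge1$. Let $\mu$ be a finitely supported distribution on admissible fits. Draw $(T,\theta)$ and $(T',\theta')$ independently from $\mu$, and let $D$ be their disagreement. All probabilities in this proof refer to these draws. Write $p_j=\mathbb P(j\in T)$ and $p_e=\mathbb P(e\subseteq T)$. Nodes and pairs of probability zero are omitted from the sums below.

For each $e$,

$$
\min_{y_e\in[0,\rho]}\mathbb E\big[(y_e-\theta_e)^2\mathbf 1\{e\subseteq T\}\big]
=p_e\operatorname{Var}(\theta_e\mid e\subseteq T)=\frac{\mathbb ED_e^2}{2p_e}.
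$$

By the minimax theorem, it suffices to bound

$$
Q=\sum_{e\in F}\frac{\mathbb ED_e^2}{p_e}
$$

uniformly in $\mu$. Note that $|F|\le mn$.

**(i)** Since $\mathbb ED_e^2\le\rho^2p_e^2$, we have $\mathbb ED_e^2/p_e\le\rho(\mathbb ED_e^2)^{1/2}$. Apply the Cauchy–Schwarz inequality, and then Lemma 3.3(i) with $J=T\cap T'$. For every $F'\subseteq F$ we get

$$
\sum_{e\in F'}\frac{\mathbb ED_e^2}{p_e}\le\rho\sqrt{|F'|\,\mathbb E\|D\|^2}\lesssim\rho^{3/2}\sqrt{|F'|(k^2+\Lambda)}. \tag{9}
$$

If $k\ge n\rho$, the choice $F'=F$ proves the claim. Assume from now on that $k<n\rho$.

Assign each $e\in F$ to one of its endpoints $j(e)\in O$. Call $e$ *irregular* if $p_e<p_{j(e)}/2$. For each $j$,

$$
\sum_{i\ne j}\mathbb P(i\notin T\mid j\in T)=\mathbb E\big[n-|T|\ \big|\ j\in T\big]\le\bar m .
$$

So there are at most $2m\bar m$ irregular pairs. By (9) and $\bar m\le n$, they contribute at most $C\rho^{3/2}\big(k\sqrt{m\bar m}+\sqrt{mn\Lambda}\big)$ to $Q$.

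Put $d_j=\sum_{i\ne j}D_{ij}^2$. The other pairs contribute at most $2\sum_{j\in O}\mathbb Ed_j/p_j$. The variable $d_j$ vanishes outside the event $\{j\in T\cap T'\}$, which has probability $p_j^2$. Moreover,

$$
d_j\le n\rho^2,\qquad
\sum_j(d_j-C\rho k)_+\le C\rho\Lambda,\qquad
\sum_jd_j\le C\rho(k^2+\Lambda). \tag{10}
$$

For the middle bound, note that Lemma 3.3(i) gives $\sum_{j\in J}d_j\le C\rho(k|J|+\Lambda)$ for every $J\subseteq T\cap T'$, and take $J=\{j:d_j>C\rho k\}$.

Set $\tau_1=\sqrt{\Lambda/(\rho mn)}$ and $\tau_2=\sqrt{k/m}$. We split $\sum_{j\in O}\mathbb Ed_j/p_j$ into three parts and use the three bounds in (10) in order.

- Nodes with $p_j\le\tau_1$ contribute at most $mn\rho^2\tau_1$.
- Nodes with $\tau_1<p_j\le\tau_2$ contribute at most $C\rho km\tau_2+C\rho\Lambda/\tau_1$.
- Nodes with $p_j>\tau_1\vee\tau_2$ contribute at most $C\rho k^2/\tau_2+C\rho\Lambda/\tau_1$.

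The total is $O\big(\rho^{3/2}\sqrt{mn\Lambda}+\rho k\sqrt{mk}\big)$, which proves (i).

**(ii)** Put $t_l=6\rho2^{-l}$ and $a_{e,l}=\mathbb P(|D_e|>t_l)$. Since $|D_e|\le\rho<t_1$,

$$
D_e^2\le t_{l_*}^2\mathbf 1\{e\subseteq T\cap T'\}+4\sum_{l=1}^{l_*}t_l^2\,\mathbf 1\{|D_e|>t_l\}.
$$

We have $a_{e,l}\le p_e^2$, and (8) gives $\sum_ea_{e,l}\le90\rho\kappa_l/t_l^2$. Hence

$$
\sum_{e\in F}\frac{a_{e,l}}{p_e}\le\sum_{e\in F}\sqrt{a_{e,l}}\le\frac{\sqrt{90\,mn\rho\kappa_l}}{t_l}.
$$

Combining the last two displays gives

$$
Q\lesssim mn\rho^24^{-l_*}+\rho^{3/2}\sqrt{mn}\sum_{l=1}^{l_*}2^{-l}\big(2^{l/\beta}+\sqrt{nl}+\sqrt x\big).
$$

The first term is at most $\rho G$ by (6). The terms with $\sqrt{nl}$ and $\sqrt x$ sum to $O\big(\rho^{3/2}\sqrt{mn(n+x)}\big)$. If $\beta=1$, the remaining terms obey the same bound, because $l_*\lesssim\sqrt n$. If $\beta<1$, they form an increasing geometric series. Since $m\le n$, its sum is at most a constant times

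$$
\rho^{3/2}n\,2^{l_*(1/\beta-1)}=\rho\,\big(\rho n^24^{-l_*}\big)^{1/2}\big(4^{l_*/\beta}\big)^{1/2}\lesssim\rho G .
$$

By (5), this proves (ii). ∎

### Proof of Theorem 3.5

For a test $(g,\kappa)$, Bernstein's inequality shows that, with probability at least $1-2e^{-\kappa}$,

$$
|\langle E-\theta^*,g\rangle|\le\sqrt{2\rho\kappa}\,\|g\|+\tfrac23\rho\kappa\le\tfrac18\|g\|^2+5\rho\kappa .
$$

With probability at least $1-2e^{-x}$, this holds for all tests. This event involves only the clean graph. Since $A=E$ on $\mathcal P(S)$, the fit $(S,\theta^*)$ is admissible on this event, whatever the adversary does.

It follows that $|T_0|\ge n-m$. Let $D$ be the disagreement between $(S,\theta^*)$ and $(T_0,\theta^0)$. Then

$$
\|\hat\theta^{\rm mg}-\theta^*\|_S^2\le\|D\|^2+\Gamma([n]\setminus T_0).
$$

Lemma 3.3 bounds the first term, and Proposition 3.4 bounds the second. ∎

### Proof of Theorem 3.6

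Choose $\theta\in\Theta_k$ minimizing $\|\theta-\theta^*\|_S$, and let $z$ be its labeling restricted to $S$. Consider the expert $\omega=(k,S,z)$, and write $f=f^\omega$ for its predictions in the first pass.

*Step 1: comparison with the expert.* Each update factor lies in $[3/4,5/4]$. Each update also preserves the total weight, because $\hat\theta_e$ is the weighted mean of the predictions involved. Thus $w_\omega\le1$ throughout. Put

$$
H=\mathcal P_1\cap\mathcal P(S),\qquad Y_e=\frac{(A_e-\hat\theta_e)(f_e-\hat\theta_e)}{4\rho}.
$$

We have shown that

$$
\prod_{e\in H}(1+Y_e)\le1/w_\omega^0. \tag{11}
$$

Condition on the split and on all entries of $A$ outside $H$. Because the corruption is oblivious, the entries in $H$ remain independent Bernoulli variables with means $\theta^*_e$. The vector $f$ is now fixed, and $\hat\theta_e$ is determined by the entries visited before $e$. Let $\mathbb E_e$ denote expectation given these entries as well.

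The quantity $\mathbb E_e(A_e-\hat\theta_e)^2=\theta_e^*-2\theta_e^*\hat\theta_e+\hat\theta_e^2$ is convex in each of $\theta_e^*$ and $\hat\theta_e$ separately. It is at most $\rho$ at the four corners of $[0,\rho]^2$, hence on the whole square. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore

$$
\mathbb E_e\frac1{1+Y_e}
\le1-\frac{(\theta_e^*-\hat\theta_e)(f_e-\hat\theta_e)}{4\rho}+\frac{(f_e-\hat\theta_e)^2}{8\rho}
=1-\frac{\Delta_e}{8\rho}\le\exp\Big(-\frac{\Delta_e}{8\rho}\Big),
$$

where $\Delta_e=(\hat\theta_e-\theta_e^*)^2-(f_e-\theta_e^*)^2$.

By successive conditioning, $\prod_{e\in H}\exp(\Delta_e/(8\rho))/(1+Y_e)$ has mean at most $1$. Markov's inequality and (11) then give, with probability at least $1-e^{-x}$,

$$
\sum_{e\in H}(\hat\theta_e-\theta_e^*)^2\le\|f-\theta^*\|_S^2+8\rho\big(k\log2+n\log(k+1)+x\big). \tag{12}
$$

*Step 2: the error of the expert.* We now drop the conditioning. For a cell $c$ of $\omega$, let $\bar\theta_c$ be the mean of $\theta^*$ on $c$, and let $f_c$ be the value of $f$ on $c$. Put $U_c=|c|(f_c-\bar\theta_c)^2/\rho$. By Pythagoras' theorem,

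$$
\|f-\theta^*\|_S^2\le\|\theta-\theta^*\|_S^2+\rho\sum_cU_c .
$$

The counts $\sum_{e\in c\cap\mathcal P_2}A_e$ are independent across cells. Each is a sum of independent Bernoulli variables, with total mean $|c|\bar\theta_c/2\le|c|\rho/2$. Truncation at $\rho$ only brings $f_c$ closer to $\bar\theta_c$. For $0<t\le\rho$, Bernstein's inequality thus gives

$$
\mathbb P(|f_c-\bar\theta_c|>t)\le2\exp\Big(-\frac{3|c|t^2}{16\rho}\Big).
$$

For $t>\rho$ this probability is zero. Hence $\mathbb P(U_c>u)\le2e^{-u/6}$ for all $u>0$, and $\mathbb E\exp(U_c/12)\le3$. So, with probability at least $1-e^{-x}$,

$$
\sum_cU_c\le12(k^2\log3+x).
$$

Insert this in (12) and add the same bound for the second pass. This proves the oracle inequality, and with it the claim for $\Theta_k$.

*Step 3: graphons.* For $\theta^*\in\Theta_{\rm H}$, dividing $[0,1]$ into $k$ equal intervals gives $\min_{\theta\in\Theta_k}\|\theta-\theta^*\|^2\lesssim\rho^2n^2k^{-2\beta}$. Take $k=2\vee\lceil N^{1/(2\beta)}\rceil$. By (5), we have $k\le n$, $k^2\lesssim G$, $\log k\lesssim\log(2+n\rho)$ and $\rho n^2k^{-2\beta}\le G$. The claim for $\Theta_{\rm H}$ follows. ∎

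### A general lower bound

A *layout* is a partition of the nodes into *zones* $Z_a$, together with a set $\mathcal E$ of *active* pairs of distinct zones. Each zone $Z_a$ is a $q_a\times q_a$ grid of groups of $w_a$ nodes. We say that it has *shape* $(q_a,w_a)$.

For $\eta\in\{\pm1\}^{\mathcal E}$, let $\theta^\eta$ equal $\rho(\frac12+\delta\eta_{ab})$ between $Z_a$ and $Z_b$ for each $ab\in\mathcal E$, and $\rho/2$ elsewhere.

**Lemma B.1.** *Suppose that $0<\delta\le1/8$ and that $64\rho\delta^2w_aw_b\le1$ for all $ab\in\mathcal E$. Let $\eta$ be uniform and $\theta^*=\theta^\eta$. There is an omniscient corruption of $\sum_a(q_a^2-q_a)w_a$ nodes under which every estimator satisfies*

$$
\mathbb E\|\hat\theta-\theta^\eta\|_S^2\ge\frac{\rho^2\delta^2}{2}\sum_{ab\in\mathcal E}q_aw_a\,q_bw_b .
$$

*Proof. Step 1: a coupling.* Fix $ab\in\mathcal E$. Let $P_\pm$ be the law of $w_aw_b$ independent Bernoulli variables with mean $\rho(\frac12\pm\delta)$. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(p')$ from $\mathrm{Bernoulli}(p)$ is at most $(p-p')^2/(p(1-p))$. Hence

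$$
\mathrm{KL}(P_+\|P_-)\le32\rho\delta^2w_aw_b\le\tfrac12 .
$$

By Pinsker's inequality, $t=\mathrm{TV}(P_+,P_-)\le1/2$. Define

$$
K_{+-}=K_{-+}=\frac{P_+\wedge P_-}{1-t},\qquad K_{++}=2P_+-K_{+-},\qquad K_{--}=2P_--K_{+-}.
$$

These are probability laws because $t\le1/2$. For each sign $\sigma$ they satisfy

$$
\tfrac12(K_{\sigma+}+K_{\sigma-})=P_\sigma=\tfrac12(K_{+\sigma}+K_{-\sigma}). \tag{13}
$$

*Step 2: the observed graph.* For each $ab\in\mathcal E$, draw a sign $\sigma_{ab}(r,r')$ for every row $r$ of $Z_a$ and row $r'$ of $Z_b$. Likewise draw a sign $\tau_{ab}(c,c')$ for every column $c$ of $Z_a$ and column $c'$ of $Z_b$. All these signs are independent and uniform.

Given the signs, draw the edges between group $(r,c)$ of $Z_a$ and group $(r',c')$ of $Z_b$ from $K_{\sigma_{ab}(r,r'),\,\tau_{ab}(c,c')}$, independently over pairs of groups. All other edges are independent $\mathrm{Bernoulli}(\rho/2)$ variables. This defines $A$.

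*Step 3: the uncorrupted nodes.* Independently of the above, choose an orientation, rows or columns, by a fair coin. Also choose independent uniform indices $l_a\in[q_a]$.

- For rows, $S$ consists of row $l_a$ of each zone, and $\eta_{ab}=\sigma_{ab}(l_a,l_b)$.
- For columns, $S$ consists of column $l_a$ of each zone, and $\eta_{ab}=\tau_{ab}(l_a,l_b)$.

In both cases $\eta$ is uniform, and the complement of $S$ has the stated size.

Condition on the row orientation, on the indices and on all the $\sigma$-signs. Distinct active pairs of groups inside $S$ use distinct $\tau$-signs. By (13), averaging over these signs makes the edges in $\mathcal P(S)$ independent Bernoulli variables with means $\theta^\eta_e$. The column case is symmetric.

Set $E=A$ on $\mathcal P(S)$, and draw the other entries of $E$ independently with means $\theta^\eta_e$. Given $\eta$, the graph $E$ has the law of the clean model. The conditional law of $(S,A)$ given $(\eta,E)$ is therefore an omniscient corruption.

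*Step 4: the risk.* Let $e$ join group $(r,c)$ of $Z_a$ to group $(r',c')$ of $Z_b$, where $ab\in\mathcal E$. Write $\sigma=\sigma_{ab}(r,r')$ and $\tau=\tau_{ab}(c,c')$. The orientation and the indices are independent of $(\hat\theta,\sigma,\tau)$. So $e$ contributes

$$
\frac1{2q_aq_b}\,\mathbb E\Big[\big(\hat\theta_e-\tfrac\rho2-\rho\delta\sigma\big)^2+\big(\hat\theta_e-\tfrac\rho2-\rho\delta\tau\big)^2\Big]
\ge\frac{\rho^2\delta^2\,\mathbb E(\sigma-\tau)^2}{4q_aq_b}=\frac{\rho^2\delta^2}{2q_aq_b}
$$

to the risk. There are $q_a^2w_aq_b^2w_b$ such pairs $e$ for each $ab\in\mathcal E$. Summing completes the proof. ∎

If every $q_a$ equals $1$, no node is corrupted, and the lemma bounds the uncorrupted risk.

### Proof of Theorem 3.7

**Upper bounds.** Apply Theorems 3.5 and 3.6 with $x=n$ and $\bar m=m$. Both estimators take values in $[0,\rho]^{\mathcal P}$, so the loss never exceeds $\rho^2$. The exceptional events contribute at most $4e^{-n}\rho^2\lesssim\rho/n$, which is absorbed by $r_{\rm B}$ and by $r_{\rm H}$.

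**Lower bounds for SBMs.** The bound $\rho^2\wedge r_{\rm B}$ holds already for $m=0$ (Appendix A). This settles the oblivious case. For the omniscient case, consider

$$
M_1=\rho^{3/2}n\sqrt{m\log k},\qquad M_2=\rho^{3/2}mk,\qquad M_3=\rho k\sqrt{m(k\wedge n\rho)}.
$$

It suffices to show, for each $i$, that either $M_i\lesssim n^2r_{\rm B}$ or $M_i\lesssim n^2R_m^{\rm omn}(\Theta_k)$. In each layout below, the $h$ zones of shape $(q,w)$ contain at most $m/2\le n/2$ nodes in total. They include all corrupted nodes.

*Layout 1.* Let $h$ be the largest integer with $2^h+h\le k$. Then $h\ge1$ and $h\asymp\log k$. Put

$$
w=\lfloor1/\rho\rfloor,\qquad q=\big\lfloor\sqrt{m/(2hw)}\big\rfloor,\qquad\delta=1/8 .
$$

If $q=0$, then $m\rho\le2h$, so $M_1\lesssim\rho n\log k$.

Otherwise take $h$ zones of shape $(q,w)$, and make every other node a singleton zone. Activate each pair formed by one of the $h$ zones and one of these singletons. Labeling each singleton by its $h$ signs shows that $\theta^\eta$ has at most $2^h+h$ blocks. Lemma B.1 gives a lower bound of order $\rho^2nhqw\asymp M_1$.

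*Layout 2.* Put

$$
h=k-1,\qquad w=\lfloor\rho^{-1/2}\rfloor,\qquad q=\big\lfloor\sqrt{m/(2hw)}\big\rfloor,\qquad\delta=1/8 .
$$

If $q=0$, then $m\sqrt\rho\le2k$, so $M_2\le2\rho k^2$.

Otherwise take $h\ge2$ zones of shape $(q,w)$ and activate all pairs among them. The other nodes form one zone with a single group. There are at most $k$ blocks, and the lemma gives a lower bound of order $\rho^2h^2q^2w^2\asymp M_2$.

*Layout 3.* Put $h=\lfloor(k-1)/2\rfloor$ and

$$
w'=\Big\lfloor\frac n{2h}\Big\rfloor,\qquad
w=\Big\lceil\frac1{\rho w'}\Big\rceil,\qquad
q=\Big\lfloor\sqrt{\frac m{2hw}}\Big\rfloor,\qquad
\delta^2=\frac1{64\rho ww'}\le\frac1{64}.
$$

Then $w\asymp k/(k\wedge n\rho)$, so $M_3\asymp\rho k^2\sqrt{m/(hw)}$. If $q=0$, this is $O(\rho k^2)$.

Otherwise take $h$ zones of shape $(q,w)$ and $h$ zones of shape $(1,w')$. Activate the $h^2$ pairs between the two families. Any remaining nodes form one further zone with a single group. There are at most $2h+1\le k$ blocks, and the lemma gives the lower bound $\rho h^2q/128\asymp M_3$.

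**Lower bounds for graphons.** We first embed block models in $\Theta_{\rm H}$, by a standard bump construction. Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\phi(0)=1$. Consider a $k$-block model $(B,z)$ with $|B_{ab}/\rho-\frac12|\le\delta$ for all $a,b$. Put

$$
W(u,v)=\tfrac12+\sum_{a,b=1}^k\Big(\frac{B_{ab}}\rho-\frac12\Big)\phi\big(ku-a+\tfrac12\big)\phi\big(kv-b+\tfrac12\big),
\qquad \xi_i=\frac{z(i)-\frac12}{k}.
$$

Then $\rho W(\xi_i,\xi_j)=B_{z(i)z(j)}$. The summands have disjoint supports, so the derivatives of $W-\frac12$ of order $j\le s+1$ are $O(\delta k^j)$. By interpolation, those of order $s$ have $(\alpha-s)$-Hölder constant $O(\delta k^\alpha)$. Hence there is $c_0=c_0(\alpha,L)\in(0,1/8]$ such that the model lies in $\Theta_{\rm H}$ whenever $\delta\le c_0k^{-\alpha}$.

*The clustering term.* Let

$$
h=\Big\lceil\frac{\log(2+n\rho)}{10(1+\alpha)}\Big\rceil\le\frac n2,\qquad w=\Big\lfloor\frac n{2h}\Big\rfloor .
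$$

Use the zones and active pairs of Layout 1 with these values of $h$ and $w$, with $q=1$, and with

$$
\delta^2=\min\big\{c_0^22^{-2\alpha(h+1)},\,1/(64\rho w)\big\}.
$$

There are at most $2^{h+1}$ blocks, and no node is corrupted. Since $2^{2\alpha h}\lesssim\sqrt{2+n\rho}$, Lemma B.1 bounds the uncorrupted risk below by a constant times

$$
\rho^2\delta^2\gtrsim\frac{\rho^2}{\sqrt{2+n\rho}}\wedge\frac{\rho h}n\gtrsim\rho^2\wedge\frac{\rho\log(2+n\rho)}n. \tag{14}
$$

If $\alpha\ge1$ or $n\rho\le1$, the right side has order $\rho^2\wedge r_{\rm H}$.

*The nonparametric term.* Suppose that $\alpha<1$ and $n\rho>1$. Put $h=2\vee\lfloor(\rho n^2)^{1/(2+2\alpha)}\rfloor$ and $w=\lfloor n/h\rfloor$. Take $h$ zones of shape $(1,w)$, with all pairs among them active. Any remaining nodes form one further zone with a single group. Choose

$$
\delta^2=\min\big\{c_0^2(h+1)^{-2\alpha},\,1/(64\rho w^2)\big\}.
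$$

The lemma gives a lower bound of order $\rho^2\delta^2\asymp\rho(\rho n^2)^{1/(1+\alpha)}/n^2$ on the uncorrupted risk. Together with (14), this proves the bound $\rho^2\wedge r_{\rm H}$ for $m=0$, and hence for both adversaries.

*The corruption term.* Use Layout 1 with $k=3$, so that $h=1$, but take $\delta=c_03^{-\alpha}$. If $q\ge1$, the lemma gives $R_m^{\rm omn}(\Theta_{\rm H})\gtrsim\rho^{3/2}\sqrt m/n$. If $q=0$, then $m\rho\le2$, and this term is $O(r_{\rm H})$. ∎

### Proof of Corollary 3.8

The rates (2) follow from Theorem 3.7 and the inequality $k\sqrt{mk}\le k^2+mk$. The condition on $m$ follows by comparing terms. Only the lower bound for uniform positions remains. We may assume $\varepsilon\le1/2$.

Choose disjoint closed intervals $I_0,I_+,I_-\subset[0,1]$, with $|I_0|=\varepsilon/4$ and $|I_\pm|=\frac12-\varepsilon/4$. Take smooth functions $\phi_0,\phi_1$ such that $(\phi_0,\phi_1)=(1,0)$ on $I_0$ and $(\phi_0,\phi_1)=(0,\pm1)$ on $I_\pm$. For a small $\delta=\delta(\varepsilon,\alpha,L)\in(0,1/8]$, the graphon

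$$
W(u,v)=\tfrac12+\delta\big(\phi_0(u)\phi_1(v)+\phi_1(u)\phi_0(v)\big)
$$

is $(\alpha,L)$-Hölder.

For large $n$, with probability at least $1/2$, at least $(1-\varepsilon)n$ nodes fall in $I_+\cup I_-$ and at least $\varepsilon n/8$ fall in $I_0$. Condition on these two sets of nodes. Each node of the first set carries a sign, according to its interval, and these signs are independent and uniform.

Make the nodes of the first set singleton zones. From the second set, form one zone of shape $(\lfloor\sqrt{\varepsilon n/8}\rfloor,1)$, and activate its pairs with the singletons. Corrupt all other nodes by deleting their edges. On the zones, $\theta^*$ has exactly the prior of Lemma B.1. The corruption given by that lemma leaves all singletons uncorrupted, so at most $\varepsilon n$ nodes are corrupted in total. The lemma gives $\mathbb E\operatorname{Err}(\hat\theta)\ge c(\varepsilon,\alpha,L)\,n^{-1/2}$. ∎
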